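# Tracking a Changing Causal Graph: How Many Samples Does Each Domain Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Online meta-learning methods for causal discovery, such as Meta-D²AG, rest on the premise that a graph which changes by a few edges can be relearned from a few samples. We determine how few. Consider a structural vector autoregression on $d$ variables with conditioning parameter $\kappa$. Its lagged graph may be dense, and its causal order is unknown and may change. Between domains, every node may change $s$ incoming weights, and interventions may shift the law of the lagged state. We prove that the number of samples per domain needed to recover the strong edges of every graph, without false edges, is
$$s\cdot\exp\big(\Theta(\sqrt{\log\kappa\,\log d})\big).$$
For fixed $\kappa$, the cost of an edit is therefore smaller than every power of $d$ and larger than every power of $\log d$. A polynomial-time algorithm attains the upper bound against an adaptive adversary. The lower bound holds for all algorithms, even on sequences fixed in advance that start from the empty graph. When the input law is fixed and the order is known, the answer drops to $\Theta(s\log^2 d)$.

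## 1 Introduction

Dynamic causal graphs describe how the variables of a time series act on each other, within a time slice and across slices [2]. In many systems the graph itself evolves. Gao et al. [1] model this as a stream of domains separated by interventions. Their method, Meta-D²AG, carries shared parameters forward so that each new domain needs only a few measurements. In their synthetic benchmark, consecutive graphs differ by two edges.

Their theory gives a local regret bound and population identifiability. It does not say how many measurements a domain needs. If the previous weights were known exactly, $O(s\log d)$ samples would locate $s$ edits. A learner, however, holds only its own estimate. Edits too small to notice accumulate, and a later intervention can turn them into a confounder for a strong edge. It is not evident that history remains useful in the long run.

We show that it does, and we find the price. The table gives the results for fixed conditioning and edge strength, over polynomially many domains.

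| Setting | Samples per domain |
|---|---|
| Previous weights revealed exactly | $O(s\log d)$ |
| Fixed input law, known order | $\Theta(s\log^2 d)$ |
| Shifting input law, order known or unknown | $s\exp(\Theta(\sqrt{\log d}))$ |
| No use of history | $d^{\Omega(1)}$ |

Our **contributions** are the two middle rows.

- We give a polynomial-time algorithm that tracks dense dynamic graphs, including edge reversals, from $s\,d^{o(1)}$ samples per domain.
- We prove a lower bound that matches up to the constant in the exponent, jointly in $d$ and $\kappa$. It shows that distribution shifts can amplify an undetected error over many successive time scales.
- We prove matching bounds of order $s\log^2d$ when the input law is fixed. Thus shifts caused by the edits themselves are far cheaper than shifts imposed from outside.

## 2 Background and Related Work

Following [1, 2], one transition of a structural vector autoregression (SVAR) is
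$$X=XW^a+YW^b+Z. \tag{1}$$
The row vector $X\in\mathbb R^d$ is the current slice and $Y\in\mathbb R^{pd}$ is the lagged state. The matrix $W^a$ is acyclic. The entries of $Z$ are centered, have unit variance, and are independent of each other and of $Y$. Equal noise variances make the graph identifiable [3]. Ordering nodes by residual variance recovers it [4], and optimal rates are known for a single sparse graph [5].

**Changing models.** The closest statistical work estimates a sparse difference between possibly dense models. This has been done for two DAGs with a common order [6, 7] and for regression segments with a common covariate covariance [8]. Summing such estimates along a stream also sums their errors. Transfer and continual learning methods fit a sparse correction to an earlier estimate [9, 10], and we nest such corrections across time scales. Streaming algorithms for graphs include [1, 11, 12]. We know of no earlier matching bounds for following a dense model through a long chain of edits.

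**Techniques.** Our inner routine combines fixed-share weights [13] with the quadratic surrogate losses of MetaGrad [14]. Coordinate-wise reductions and sparse comparators appear in dynamic regret bounds [15, 16]. Those bounds control error on average over time, whereas we need accuracy in every domain. Our shrinking windows are related to last-iterate analyses of stochastic gradient descent [17, 18]. Hiding one sparse nuisance vector to obstruct inference on a coefficient is the method of [19, 20]. The new steps here are transporting errors through graph edits, and using each hidden vector to conceal a larger one.

## 3 Multiscale Meta-Learning for Dynamic DAGs

Throughout, $\|\cdot\|$ is the Euclidean or operator norm. The letters $C$ and $c_0$ denote positive absolute constants that may change between occurrences.

### 3.1 Problem Formulation

Write $V=(Y,X)\in\mathbb R^D$ with $D=(p+1)d$. In domain $m=0,\dots,M$, equation (1) reads $X=VW_m+Z$. Let $\theta_{m,j}$ be column $j$ of $W_m$.

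Domain $0$ is for meta-training and supplies $n_0$ independent copies of $V$. Each later domain supplies $n$. An adversary may choose the law of each domain after seeing all earlier data. Remark 4.5 covers a single trajectory.

**Assumptions.** Fix $\kappa\ge2$, $\beta\in(0,1]$ and an integer $1\le s\le D$. In every domain:

- **(A1)** $V$ is centered, $\kappa^{-1}I\preceq\operatorname{Cov}(V)\preceq\kappa I$, and $\mathbb E e^{Vz}\le e^{\kappa\|z\|^2}$ for all $z$.
- **(A2)** Nonzero entries of $W^a_m$ have magnitude at least $\beta$.
- **(A3)** Each column of $W_m-W_{m-1}$ has at most $s$ nonzero entries.

Since $X_j-V\theta_{m,j}$ has unit variance, (A1) gives $\|\theta_{m,j}\|\le\sqrt\kappa$. Each node therefore has at most $\kappa/\beta^2$ instantaneous parents, while $W^b_m$ may be fully dense. The law of $Y$ is otherwise unrestricted, so $Y$ may also consist of nonlinear features of the past. The union of the instantaneous graphs may be cyclic.

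A learner **tracks** the sequence if, at the end of each domain, it outputs an edge set containing every edge of magnitude at least $\beta$ and no edge of weight zero. Under (A2), this includes exact recovery of the instantaneous DAG. Let $n^*$ be the least $n$ for which some learner, with $n_0$ as large as it likes, tracks every admissible sequence with probability at least $3/4$.

### 3.2 Adapting from a Shared Parameter

Fix a node $j$ and a topological order of the current domain. Let $P$ consist of the lag coordinates and the predecessors of $j$. Put $B=2\kappa$. Let $\rho$ be the Huber loss, whose derivative $\psi$ clips its argument to $[-h,h]$. For $w\in\mathbb R^D$, define
$$F(w)=\mathbb E\rho(X_j-V_Pw_P)-\mathbb E\rho(Z_j)+\tfrac12\|w_{P^c}\|^2+\tfrac12(\|w\|-B)_+^2. \tag{2}$$
One sample gives an unbiased gradient $g$ of $F$. Lemma A.1 fixes $h$ and a regularity constant $\Lambda$, both at most $\kappa^C$.

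The routine **Adapt** takes a shared parameter $c\in[-B,B]^D$ and $N$ consecutive samples, possibly from several domains. Set
$$\alpha=\frac1{2DN},\qquad \eta=\frac1{6\Lambda^3},\qquad \gamma=2\Lambda^2\eta^2.$$
For each coordinate $i$, it keeps a distribution on
$$\mathcal A_i=\{c_i\}\cup\{Bl/(DN): l\in\mathbb Z,\ |l|\le DN\},$$
initially concentrated at $c_i$. Round $t$ has three steps.

1. Mix each distribution with the uniform one, giving the latter weight $\alpha$.
2. Let $w_t$ be the vector of means. Compute the gradient $g_t$ at $w_t$ from sample $t$.
3. Multiply the mass of each $a\in\mathcal A_i$ by $\exp\{-\eta g_{t,i}(a-w_{t,i})-\gamma(a-w_{t,i})^2\}$ and normalize.

The output is the average of $w_1,\dots,w_N$.

### 3.3 Updating the Causal Order

Let $c_j$ be the previous estimate of column $j$ with its instantaneous entries set to zero. Put $q=s+\lceil\kappa/\beta^2\rceil$. In domain $0$, use $c_j=0$ and $q=D$ instead. Define
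$$\mathcal C=\{v:\|v\|\le B,\ \|v\|_1\le B\sqrt q\}.$$

The routine **Order** starts with an empty list $S$. It scores each $j\notin S$ by the least empirical mean of $(X_j-V(c_j+v))^2$ over $v\in\mathcal C$ supported on the lag coordinates and $S$. It appends a node of least score to $S$ and repeats.

### 3.4 Nested Windows

Fix an integer $R\ge2$. Let $L\ge0$ be least with $R^L\ge D/s$, and put $K=1+R+\dots+R^L\le2RD/s$. At domain $m$, let $J_0=\{m\}$. For $1\le\ell\le L$, let $J_\ell$ be the $R^\ell$ domains immediately before $J_{\ell-1}$.

The first half of each domain's samples goes to Order and the second half to Adapt. We take $n_0=Kn$ and split the second half of domain $0$ into identical domains $-K+1,\dots,0$.

> **Algorithm 1.** For $m=0,\dots,M$:
> 1. Run Order and store the resulting order for domain $m$.
> 2. For each node $j$, set $c^{(L+1)}=0$. For $\ell=L,\dots,0$, set $c^{(\ell)}=\text{Adapt}(c^{(\ell+1)},J_\ell)$, using each domain's stored order.
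> 3. Output $\hat\theta_{m,j}=c^{(0)}$, and report the entries of magnitude above $\beta/2$ as edges.

The private parameter learned at one time scale is the shared parameter for the next.

## 4 Theoretical Results

**Theorem 4.1 (Upper bound).** *Assume (A1)–(A3) and let $\varepsilon,\delta\in(0,1)$. Run Algorithm 1 with $R=\lceil\exp\sqrt{\log\kappa\log D}\,\rceil$ and*
$$n=2\Big\lceil s\Big(\frac{\kappa}{\beta\varepsilon}\Big)^{C}e^{C\sqrt{\log\kappa\,\log D}}\log\frac{DM}{\delta}\Big\rceil .$$
*With probability at least $1-\delta$, we have $\|\hat\theta_{m,j}-\theta_{m,j}\|\le\varepsilon$ for all $m$ and $j$. In particular, $\varepsilon=\beta/3$ gives tracking.*

**Theorem 4.2 (Lower bound).** *Let $p=1$, $256\le\kappa\le d$, $s\le d^{1/10}$, $\beta\le1/16$ and $M\ge d$. Suppose*
$$n\le s\Big\lfloor\exp\Big(\tfrac1{25}\sqrt{\log\kappa\,\log d}\Big)\Big\rfloor .$$
*Then every learner fails to track some fixed Gaussian sequence satisfying (A1)–(A3), with probability at least $1/2-o(1)$ as $d\to\infty$. The sequence has $W_0=0$, no instantaneous edges, and at most $s$ changed entries per domain in total.*

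In this range, for fixed $\beta$ and polynomial $M$, the two theorems give
$$\log(n^*/s)=\Theta\big(\sqrt{\log\kappa\,\log d}\big).$$

**Fixed input law.** Call a sequence *closed* if it satisfies (A1), the law of $(Y,Z)$ is the same in all domains, one known order is valid throughout, and at most $s$ entries of $W_m$ change per domain. We do not require (A2), so the instantaneous DAG may be dense too. Edits still shift the covariates of all downstream nodes.

**Theorem 4.3 (Closed sequences).**

*(a) On closed sequences, Algorithm 1 with $R=2$ and the known order achieves the conclusion of Theorem 4.1 with*
$$n=2\Big\lceil\kappa^C\varepsilon^{-2}s\,\log D\,\log\frac{DM}{\varepsilon\delta}\Big\rceil .$$

*(b) Take the parameter range of Theorem 4.2 with $s\ge3$. If $n\le c_0s\log^2d/\beta$, every learner fails to track some fixed closed Gaussian sequence with probability at least $1/2-o(1)$.*

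For fixed $\kappa,\beta$ and polynomial $M$, closed sequences thus need $\Theta(s\log^2d)$ samples per domain.

**Dense graphs with strong edges.** The first law also governs exact recovery when no edge is weak.

**Corollary 4.4.** *Suppose it is known that $W^a_m=0$. Require (A1) only of $(Y,Z)$, and keep (A3). Let all nonzero weights have magnitude in $[\beta,\kappa]$, and let each column of $W_m-W_{m-1}$ have norm at most $\kappa$. Then the sample bounds of Theorems 4.1 and 4.2 hold for exact recovery of the entire graph, which may have $\Theta(d^2)$ edges.*

**Remark 4.5 (One trajectory).** Consider a fixed sequence of Gaussian SVARs whose stationary laws satisfy (A1)–(A3). Suppose their companion matrices satisfy $\|\Phi_m^k\|\le\kappa e^{-k/\kappa}$ for all $k$. Then Theorem 4.1 applies to a single trajectory, started from the stationary law of domain $0$, with domains longer by a factor $\kappa^C\log(DMn/\delta)$.

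**Complexity.** Adapt stores $O(D^2N)$ numbers, and Order solves $O(d^2)$ convex programs to accuracy $\beta^2/10$. The work per domain is polynomial in $D$, $n$, $\kappa$ and $1/\beta$.

## 5 Conclusion

History reduces the cost of learning a changing causal graph from polynomial to subpolynomial in the dimension, and this gain persists after every weight has been rewritten. With a fixed input law and known order, errors from different time scales add, costing one extra logarithm. Under outside interventions they can multiply, and no learner avoids the resulting factor $\exp(\Theta(\sqrt{\log d}))$.

**Limitations.** We assume linearity in the chosen features, equal noise variances, bounded conditioning and known domain boundaries. The constants in the exponents of Theorems 4.1 and 4.2 differ. For a trajectory without outside interventions, Remark 4.5 gives an upper bound, but we have not determined the optimal rate.

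## A Technical Appendix

### A.1 Analysis of Adapt

**Lemma A.1.** *There are $h\le\kappa^C$ and $\Lambda\in[B,\kappa^C]$ such that, for any valid order, the loss (2) has the following properties.*

1. *It is $\Lambda^{-1}$-strongly convex and $\Lambda$-smooth, with minimum $F(\theta)=0$ at the true column $\theta$.*
2. *$\|\nabla F\|_\infty\le\Lambda$ on $[-B,B]^D$.*
3. *$\mathbb E\exp\langle g-\nabla F(w),z\rangle\le\exp(\Lambda\|z\|^2)$ for all $w,z$.*

*Proof.* The noise $Z_j$ is independent of the centered vector $V_P$, so $\mathbb E[\psi(Z_j)V_P]=0$. Both penalties vanish at $\theta$. Hence $F(\theta)=0$ and $\nabla F(\theta)=0$.

Since $\psi$ is $1$-Lipschitz, $F$ is $(\kappa+2)$-smooth. On the box, $\|\nabla F\|_\infty\le h\sqrt\kappa+2B$. The random part of $\langle g,z\rangle$ is bounded in magnitude by $h|V_Pz_P|$. Centering this sub-Gaussian variable gives property 3 with constant $Ch^2\kappa$.

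All terms in (2) are convex. Along a line with direction $z$, the first term has a Lipschitz derivative. Its second derivative is almost everywhere
$$\mathbb E\big[\mathbf 1\{|r|<h\}(V_Pz_P)^2\big],\qquad r=X_j-V_Pw_P.$$
If $\|w\|\le2B$, then $\|w-\theta\|\le 3B$ and $\mathbb Er^2\le1+9\kappa B^2$. Also $\mathbb E(V_Pz_P)^4\le C\kappa^2\|z_P\|^4$. By the Cauchy–Schwarz and Chebyshev inequalities, the second derivative is at least
$$\big(\kappa^{-1}-C\kappa\sqrt{1+9\kappa B^2}/h\big)\|z_P\|^2\ge\|z_P\|^2/(2\kappa)$$
for a suitable $h$. The quadratic penalty contributes $\|z_{P^c}\|^2$. If $\|w\|\ge2B$, the last penalty has Hessian at least $I/2$. This proves strong convexity. ∎

Let $F_t$ be the loss in the domain of sample $t$. A sequence is *predictable* if its $t$-th term is determined before that sample is drawn.

**Lemma A.2.** *Let $u_1,\dots,u_N\in[-B,B]^D$ be predictable, with $u_0=c$ and $\sum_t\|u_t-u_{t-1}\|_0\le k$, where $k\ge1$. With probability at least $1-\delta$,*
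$$\sum_{t=1}^N\big(F_t(w_t)-F_t(u_t)\big)\le C\Lambda^3\big(k\log(2DN)+\log(1/\delta)\big).$$

*Proof.* Round each $u_{t,i}$ to the nearest element of $\mathcal A_i$, with a fixed rule for ties. This fixes $c$, creates no new switches, and changes the sum by at most $\Lambda B$. We may therefore assume $u_{t,i}\in\mathcal A_i$.

Let $\mu$ be the law of a path $(v_t)$ starting at $c$ in which each coordinate is independently resampled uniformly with probability $\alpha$ per round. Then
$$\mu(u_1,\dots,u_N)\ge\tfrac12(8D^2N^2)^{-k}.$$
Define
$$\Psi_t=\mathbb E_{v\sim\mu}\exp\Big(-\sum_{\tau\le t}\big[\eta\langle g_\tau,v_\tau-w_\tau\rangle+\gamma\|v_\tau-w_\tau\|^2\big]\Big).$$
Both $\mu$ and the exponential factor over coordinates. Thus the law of $v_t$, reweighted by the first $t-1$ factors, is the product distribution $p_t$ held by Adapt after step 1. Its mean is $w_t$.

Put $x_i=\eta\,\partial_iF_t(w_t)(v_i-w_{t,i})$. Then $\mathbb E_{p_t}x_i=0$ and $|x_i|\le2\eta\Lambda B\le1/3$. Since $\gamma-\Lambda\eta^2\ge\Lambda^2\eta^2$, properties 2 and 3 give
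$$\mathbb E\big[\Psi_t/\Psi_{t-1}\mid\text{past}\big]\le\prod_i\mathbb E_{p_t}e^{-x_i-x_i^2}\le\prod_i\mathbb E_{p_t}(1-x_i)=1.$$
By Markov's inequality, $\Psi_N\le2/\delta$ with probability at least $1-\delta/2$. Write $z_t=w_t-u_t$. Keeping only the path $u$ in $\Psi_N$ yields
$$\sum_t\big[\eta\langle g_t,z_t\rangle-\gamma\|z_t\|^2\big]\le k\log(8D^2N^2)+\log(4/\delta).$$

The vectors $z_t$ are predictable. Property 3 and Markov's inequality therefore also give, with probability at least $1-\delta/2$,
$$\sum_t\big[\eta\langle\nabla F_t(w_t)-g_t,z_t\rangle-\Lambda\eta^2\|z_t\|^2\big]\le\log(2/\delta).$$
Add the two bounds and use
$$\langle\nabla F_t(w_t),z_t\rangle\ge F_t(w_t)-F_t(u_t)+\|z_t\|^2/(2\Lambda).$$
The quadratic terms can be dropped because $\gamma+\Lambda\eta^2\le3\Lambda^2\eta^2=\eta/(2\Lambda)$. Dividing by $\eta$ finishes the proof. ∎

### A.2 Analysis of Order

We use the matrix deviation inequality [21]. Let $G$ have $N$ independent isotropic rows of sub-Gaussian norm at most $b$, and let $T$ be bounded with Gaussian width $\omega(T)$. With probability at least $1-2e^{-x^2}$,
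$$\sup_{z\in T}\big|\|Gz\|-\sqrt N\|z\|\big|\le Cb^2\Big(\omega(T)+x\sup_{z\in T}\|z\|\Big). \tag{3}$$

**Lemma A.3.** *Suppose each $c_j$ is supported on the lag coordinates and $\|c_j\|\le B$. Suppose also that some $v_j\in\mathcal C$, supported on the lag coordinates and the parents of $j$, satisfies $\|c_j+v_j-\theta_j\|^2\le\beta^2/(4\kappa)$. Given $\kappa^C\beta^{-4}(q\log D+\log(2d/\delta))$ fresh samples, Order returns a topological order with probability at least $1-\delta$.*

*Proof.* Let $\Sigma=\operatorname{Cov}(V)$, and let $\mathbf e_j$ select the coordinate $X_j$. Apply (3) to the rows $V\Sigma^{-1/2}$ and the set $\Sigma^{1/2}(\mathbf e_j-c_j-\mathcal C)$. Here $b\le C\kappa$, the radius is at most $3B\sqrt\kappa$, and the width is at most $CB\sqrt{\kappa q\log D}$. Hence, with probability at least $1-\delta$, empirical and population squared errors differ by at most $\beta^2/4$ for all $j$ and $v\in\mathcal C$.

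Assume inductively that $S$ is closed under taking parents. Some $j\notin S$ has all its instantaneous parents in $S$. Choosing $v_j$ shows that its score is at most $1+\beta^2/2$.

Now let $j\notin S$ have an instantaneous parent outside $S$, and let $i$ be the last such parent in a topological order. The edge $i\to j$ is the only directed path from $i$ to $j$, since any other path would pass through a later parent outside $S$. Neither $Y$ nor $X_S$ involves $Z_i$ or $Z_j$. Every allowed residual therefore equals $Z_j+W^a_{ij}Z_i$ plus an independent term. The score of $j$ is at least $1+3\beta^2/4$, so $j$ is not selected. ∎

### A.3 Proofs of the Upper Bounds

**Proof of Theorem 4.1.** For the analysis, replace any invalid order by a valid one as soon as it is produced. We show at the end that no replacement occurs. Each order is fixed before the second half of its domain is drawn, so the losses are predictable.

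Fix $m$ and $j$, and let $\theta_t$ be the true column at sample $t$. Let $E_\ell$ be the average of $F_t(w_t)$ in the run on $J_\ell$, which has $R^\ell n/2$ rounds. Put
$$a=\kappa^C\,\frac sn\,\log\frac{DKnM}{\delta}.$$
We apply Lemma A.2 to each run, conditionally on its past, with total failure probability $\delta/2$ over all $m,j,\ell$.

On $J_L$, compare with $u_t=\theta_t$. This path has at most $D+sR^L\le2sR^L$ switches, so $E_L\le a$.

For $\ell<L$, let $z$ be the average of $w_t-\theta_t$ over $J_{\ell+1}$. Strong convexity gives $\|z\|^2\le2\Lambda E_{\ell+1}$. On $J_\ell$, compare with
$$u_t=\theta_t+z.$$
This path lies in the box if $\|z\|\le1$. Its first point agrees with $c^{(\ell+1)}$ in every coordinate not edited since the start of $J_{\ell+1}$. It therefore has at most $2sR^{\ell+1}$ switches. Smoothness gives $F_t(u_t)\le\Lambda\|z\|^2/2$, and so
$$E_\ell\le\Lambda^2E_{\ell+1}+Ra. \tag{4}$$

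As long as $\|z\|\le1$ at each step, (4) yields $E_\ell\le2\Lambda^{2L}Ra$. Since $L\le1+\sqrt{\log D/\log\kappa}$,
$$\Lambda^{2L}R\le\kappa^Ce^{C\sqrt{\log\kappa\log D}}.$$
The stated $n$ thus ensures
$$4\Lambda^{2L+1}Ra\le\min\{\varepsilon^2,\beta^2/(4\kappa)\}.$$
This verifies $\|z\|\le1$ by induction. The target is constant on $J_0$, so
$$\|\hat\theta_{m,j}-\theta_{m,j}\|^2\le2\Lambda E_0\le\min\{\varepsilon^2,\beta^2/(4\kappa)\}. \tag{5}$$

It remains to check the orders. In domain $0$, Lemma A.3 applies with $v_j=\theta_{0,j}$ and $Kn/2\ge Dn/(2s)$ samples. For $m\ge1$, suppose (5) holds in domain $m-1$. Let $v_j$ be $\theta_{m,j}$ minus the lag part of $\theta_{m-1,j}$. It has at most $q$ nonzero entries and norm at most $2\sqrt\kappa\le B$, so Lemma A.3 applies again.

Allow failure probability $\delta/(2M+2)$ for each order. Then, with probability at least $1-\delta$, all bounds (5) hold and no order is replaced. ∎

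**Proof of Theorem 4.3(a).** The set $P$ is now fixed, and we run Adapt on these coordinates only. We remove the factor $\Lambda^2$ from (4) by expressing the error in terms of the noise variables.

Put $\xi=(Y,Z)=V(I-[\,0\;\;W_m])$. Since $P$ is closed under taking parents, $\xi_P=V_PA_m$, where $A_m$ is the $P\times P$ block of this matrix. Both $\operatorname{Cov}(\xi_P)$ and $\operatorname{Cov}(V_P)$ have spectrum in $[1/\kappa,\kappa]$. Hence $\|A_m\|,\|A_m^{-1}\|\le\kappa$. Indexing by samples,
$$F_t(w)=f\big(A_t^{-1}(w-\theta_t)\big)+\tfrac12(\|w\|-B)_+^2,\qquad f(z)=\mathbb E\rho(Z_j-\xi_Pz)-\mathbb E\rho(Z_j).$$
The convex function $f$ is the same in all domains.

Let $z$ be the average of $A_t^{-1}(w_t-\theta_t)$ over $J_{\ell+1}$. By Jensen's inequality, $f(z)\le E_{\ell+1}$. On $J_\ell$, compare with
$$u_t=\theta_t+A_tz.$$
If $2\kappa^4\Lambda E_{\ell+1}\le1$, then $\|A_tz\|\le1$ and $\|u_t\|\le B$. In that case $F_t(u_t)=f(z)\le E_{\ell+1}$.

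Coordinate $i$ of $u_t$ changes only when row $i$ of $W$ is edited. If that row has not been edited since the start of $J_{\ell+1}$, it can be moved inside the average defining $z$, which gives $u_{t,i}=c^{(\ell+1)}_i$. The path again has at most $2sR^{\ell+1}$ switches. With $R=2$, Lemma A.2 gives
$$E_\ell\le E_{\ell+1}+2a.$$
As before, $E_L\le a$. Hence $E_\ell\le(2L+1)a$, where $L\le1+\log_2D$. The stated $n$ makes $2\kappa^4\Lambda(2L+1)a\le\varepsilon^2$. This closes the induction and bounds the final error by $\varepsilon$. ∎

### A.4 Proofs of the Lower Bounds

Both constructions use the following lemma. Each entry of a covariance perturbation may be charged to either of its two indices, provided that index is hidden.

**Lemma A.4.** *Partition the coordinates into a visible set $O$ and pools, each of size at least $d^{3/4}$. Let $H$ be a set of at most $d^{1/4}$ pool coordinates. Let $\Delta_1,\dots,\Delta_N$ be symmetric matrices of norm at most $1/2$, supported on $(O\cup H)^2$ and zero on $O^2$. Suppose there are sets $S_t\subseteq H$ such that every nonzero entry of $\Delta_t$ has an index in $S_t$, and*
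$$\sum_{t:\,i\in S_t}\|\Delta_t\mathbf e_i\|^2\le\frac{\log d}{16}\qquad\text{for every }i\in H. \tag{6}$$
*Draw independent samples from $\mathcal N(0,I+\Delta_t)$. Apply independent uniform permutations to the pools, using the same permutations for all $t$. The resulting law is within total variation $o(1)$ of $\mathcal N(0,I)^{\otimes N}$.*

*Proof.* Let $\pi,\pi'$ be independent choices of the permutations. Integrating the product of two Gaussian likelihood ratios gives
$$1+\chi^2=\mathbb E_{\pi,\pi'}\prod_t\det(I-\Delta_t^\pi\Delta_t^{\pi'})^{-1/2}.$$
Put $U=\pi H\cap\pi'H$. Let $G_t,G_t'$ be the restrictions of $\Delta_t^\pi,\Delta_t^{\pi'}$ to $O\cup U$. Only these indices contribute to traces of powers of the product. Therefore
$$-\tfrac12\log\det(I-\Delta_t^\pi\Delta_t^{\pi'})=\sum_{k\ge1}\frac{\operatorname{tr}\big((G_tG_t')^k\big)}{2k}\le\tfrac23\|G_t\|_F\|G_t'\|_F\le\tfrac12\big(\|G_t\|_F^2+\|G_t'\|_F^2\big).$$

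Every nonzero entry of $G_t$ has an index in $U\cap\pi S_t$. By (6), $\sum_t\|G_t\|_F^2\le|U|(\log d)/8$, and the same holds for $G'_t$. Thus $1+\chi^2\le\mathbb E\,d^{|U|/8}$.

A given set of $k$ pool coordinates lies in $\pi'H$ with probability at most $(|H|/d^{3/4})^k$. Expanding over subsets of $\pi H$ gives
$$\mathbb E\,d^{|U|/8}\le\big(1+d^{1/8}|H|/d^{3/4}\big)^{|H|}\le\exp(d^{-1/8}).$$
Hence $\chi^2\to0$, which implies the claim. ∎

**Proof of Theorem 4.2.** Only $X_1$ has parents. The other entries of $X$ are independent standard Gaussians.

*Concealing one vector behind another.* Let $u\ne0$ and $v$ have disjoint supports, with $\|u\|\le1/4$ and $\|v\|\le\|u\|/4$. Define the law $\mathcal P(u,v)$ by
$$\tilde Y\sim\mathcal N\Big(0,\ I-\frac{uv^\top+vu^\top}{\|u\|^2}\Big),\qquad \tilde X=\tilde Y(u+v)+Z_1.$$
Direct computation gives
$$\operatorname{Cov}(\tilde Y,\tilde X)=\Big(1-\frac{\|v\|^2}{\|u\|^2}\Big)u,\qquad\operatorname{Var}\tilde X=1+\|u\|^2-\|v\|^2\ge1.$$
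Standardize $\tilde X$ and write the joint covariance as $I+\Delta$. Then $\|\Delta\|\le1/2$, and every nonzero entry of $\Delta$ has an index in $\operatorname{supp}u$. For such an index $i$,
$$\|\Delta\mathbf e_i\|^2\le u_i^2\Big(\frac{\|v\|^2}{\|u\|^4}+1\Big)\le\frac{u_i^2}{8\|u\|^2}. \tag{7}$$
Nothing is charged to the coordinates of $v$.

*Scales.* Put
$$r=\big\lfloor e^{\sqrt{\log\kappa\log d}/25}\big\rfloor,\qquad \phi=\sqrt\kappa/8\ge2,\qquad L=1+\Big\lceil\frac{\log r}{2\log\phi}\Big\rceil .$$
For $1\le\ell\le L$, set $k_\ell=sr^{L+1-\ell}$ and $a_\ell=\phi^{\ell-L}/5$. Since $2\log\phi\ge(\log\kappa)/4$ and $\kappa\le d$,
$$L\log r\le2\log r+\frac{4\log^2r}{\log\kappa}\le\frac{\log d}{10}.$$
For large $d$, we thus have $r\ge2$ and $\sum_\ell k_\ell\le2sr^L\le d^{1/4}$.

Choose disjoint pools $Q_1,\dots,Q_L$ of size $\lceil d^{3/4}\rceil$ among $Y_3,\dots,Y_d$. Choose $H_\ell\subseteq Q_\ell$ of size $k_\ell$, and let $H=\bigcup_\ell H_\ell$. All coordinates outside the pools are visible.

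*Building the hidden weights.* Start from $W_0=0$ and $Y\sim\mathcal N(0,I)$. Stage $\ell$ lasts $k_\ell/s$ domains. Each of them adds $s$ edges from $H_\ell$ to $X_1$, of weight $a_\ell/\sqrt{k_\ell}$. Since $n\le rs$, the stage has at most $rk_\ell$ samples.

In stage 1, keep $Y\sim\mathcal N(0,I)$ and take $S_t=H_1$. After standardizing $X_1$, we have $\|\Delta_t\|\le a_1$. Each index is charged at most $rk_1\cdot a_1^2/k_1\le1/25$ in total.

In stage $\ell\ge2$, let $u$ be the weights from completed stages and $b$ those added so far in this stage. Put $v=b/(4\phi)$. Then
$$\|u\|^2\le\tfrac4{75}<\tfrac1{16},\qquad\|v\|\le a_{\ell-1}/4\le\|u\|/4.$$
Draw $(\tilde Y,X_1)$ from $\mathcal P(u,v)$. Obtain $Y$ from $\tilde Y$ by dividing the whole pool $Q_\ell$ by $4\phi$. Then $X_1=Y(u+b)+Z_1$, as required.

*The ambiguous edge.* After stage $L$, let $u$ be the full weight vector, so $1/5\le\|u\|\le1/4$. Let $v$ equal $\beta/2$ on $Y_2$ and zero elsewhere. Add one more domain, in which
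$$(Y,\tilde X)\sim\mathcal P(u,\pm v),\qquad X_1=\tilde X+Yv.$$
The edge $Y_2\to X_1$ has weight $\beta$ under the plus sign and $0$ under the minus sign.

In every domain, $\operatorname{Cov}(V)$ has spectrum in $[1/(32\phi^2),2]\subset[1/\kappa,\kappa]$. Both Gaussian sequences therefore satisfy (A1)–(A3). They use fewer than $d$ domains and can be kept constant afterwards.

*Indistinguishability.* Undo the pool scalings, subtract $Yv$ in the last domain, and standardize the response. These invertible maps are the same for both signs and commute with permutations of the pools.

After stage 1, take $S_t=\operatorname{supp}u$. By (7), an index in $H_\ell$ is charged at most $1/(8k_\ell)$ per sample after stage $\ell$. The number of such samples is at most
$$rk_{\ell+1}+\dots+rk_L+rs=k_\ell+\dots+k_L\le2k_\ell.$$
Every total charge is thus below $1$, and (6) holds for large $d$.

By Lemma A.4, the two randomly permuted sequences generate data within total variation $o(1)$ of each other, up to and including the last domain above. Any learner misclassifies $Y_2\to X_1$ with average probability at least $1/2-o(1)$. Some fixed sign and permutation attain this bound. ∎

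**Proof of Theorem 4.3(b).** Keep $Y\sim\mathcal N(0,I)$, use all lag coordinates as one pool, and let $X_3,\dots,X_d$ be pure noise. Put $s'=\lfloor s/3\rfloor$ and $T=\lfloor d^{1/10}\rfloor$. Starting from $W_0=0$, label the next $T$ domains backwards by $k=T,\dots,1$. Define $\lambda$ by $\lambda\sum_{k\le T}1/k=2\beta$, so that $\lambda\le20\beta/\log d$.

In domain $k$, add $s'$ new coordinates of value $\sqrt{\lambda/(ks')}$ to a vector $u$. Write $\tau=\|u\|^2$ and $b=\tau/(1+\tau)$. Both hypotheses have $X_1=Yu+Z_1$, and they differ in $X_2$:
$$\mathrm H_0:\ X_2=Yu+Z_2,\qquad\qquad \mathrm H_1:\ X_2=bX_1+Yu'+Z_2.$$
Here $u'$ has support disjoint from $u$. It gains $s'$ equal positive coordinates per domain so that $\|u'\|^2=b$. These are no larger than the new coordinates of $u$, because $\tau\mapsto\tau/(1+\tau)$ is $1$-Lipschitz. Each domain changes at most $2s'+1\le s$ entries.

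Under both hypotheses,
$$\operatorname{Cov}(X_1,X_2)=\begin{pmatrix}1+\tau&\tau\\\tau&1+\tau\end{pmatrix}\succeq I.$$
Whiten this pair, and write the joint covariance as $I+\Delta_t$. Only the blocks of $\Delta_t$ between $Y$ and $X$ are nonzero, and $\|\Delta_t\|\le\sqrt{2\tau}\le1/2$. This also verifies (A1).

Let $S_t=H$ be the set of all lag coordinates used. It has at most $2s'T\le d^{1/4}$ elements. A coordinate added in domain $k$ is active in $kn$ samples, so its total charge is at most
$$kn\cdot\frac{2\lambda}{ks'}\le\frac{40\beta n}{s'\log d}.$$
Thus (6) holds when $n\le s'\log^2d/(640\beta)$, and Lemma A.4 makes the two permuted hypotheses indistinguishable. In the last domain $\tau=2\beta$. There, the edge $X_1\to X_2$ has weight $0$ under $\mathrm H_0$ and at least $\beta$ under $\mathrm H_1$. ∎

### A.5 Remaining Claims

**Proof of Corollary 4.4.** For the upper bound, let $P$ be the lag coordinates and omit Order. Replace the last penalty in (2) by $\frac12(\|w-o_m\|-B)_+^2$, where $o_m=\hat\theta_{m-1,j}$.

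In domain $0$, let $o_0$ be the least squares estimate from the first half of the samples, clipped to the box. By (3) applied to the unit sphere, the empirical covariance of $(Y,Z_j)$ is within $1/(2\kappa)$ of its mean for every $j$, except with probability $\delta/2$. On this event $\|o_0-\theta_{0,j}\|\le1$.

Whenever $\|o_m-\theta_{m,j}\|\le B$, the proof of Lemma A.1 holds with its balls centered at $o_m$. This condition follows from accuracy in domain $m-1$, since $\kappa+1\le B$. For the analysis, replace any center that violates it by $\theta_{m,j}$. The comparators $\theta_t+z$ still lie in the box, so (4) and (5) hold as before. On that event no center is replaced. Thresholding with $\varepsilon=\beta/3$ recovers the whole graph.

For the lower bound, take the construction of Theorem 4.2. In every domain, including domain $0$, add $1$ to the weight from each pool coordinate to $X_1$. This is a fixed invertible transformation of the data, so the two hypotheses remain indistinguishable. All nonzero weights now lie in $[\beta,2]$. ∎

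**Proof of Remark 4.5.** Let $\Sigma_m$ be the stationary covariance of the lagged state. Given state $y$, the state $k$ steps later in the same domain has law
$$\mathcal N\big(y\Phi_m^k,\ \Sigma_m-(\Phi_m^k)^\top\Sigma_m\Phi_m^k\big).$$
For $k\ge\kappa^C$, its Kullback–Leibler divergence from $\mathcal N(0,\Sigma_m)$ is at most $\kappa^C(\|y\|^2+D)e^{-2k/\kappa}$.

Discard $k$ transitions before each retained one. Each domain then contracts the mean of its initial state by a factor of at least $2$, so $\mathbb E\|y\|^2\le\kappa^CD$ throughout. Take $k=\lceil\kappa^C\log(DMn/\delta)\rceil$. By the chain rule and Pinsker's inequality, the retained transitions are within total variation $\delta/2$ of independent stationary samples. Apply Theorem 4.1 with $\delta/2$. ∎

**The outer rows of the table.** If $W_{m-1}$ is revealed, apply Lemma A.3, and then Lemma A.2 with $c=\theta_{m-1,j}$ and $k=s$. This gives $O(s\log d)$ samples for fixed $\kappa$ and $\beta$.

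Without history, use only the last domain of Theorem 4.2, with $u$ of norm $1/5$ spread evenly over $\lfloor d^{1/4}\rfloor$ coordinates. By (7) and Lemma A.4, $\lfloor d^{1/4}\rfloor$ samples cannot decide whether $Y_2\to X_1$ is present. ∎
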